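# Causal Structure from a Single Time Bin: Identifiability of Finite-State Event Networks with Feedback and Latent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Event logs often keep only the number of events of each type in each time bin, so that a cause and its effect appear simultaneous. Existing identifiability results for such data assume linear excitation, a vanishing bin width, or a structural equation written directly for the counts. We make none of these assumptions. We study continuous-time networks in which each event type is driven by an arbitrary mechanism with finitely many hidden states. These networks allow inhibition, feedback and latent types, and they approximate general point processes without changing the graph. We prove that, outside an explicit null set of parameters and at every bin width, the joint law of two counts in *one* bin decides whether one type is a direct cause, an indirect cause, or no cause of the other. *Two* consecutive bins determine the continuous-time law of the observed types under every intervention on their event times, despite latent confounding. One bin does not. The underlying asymmetry is a degree formula: the generating function of a count is a sum of exponentials of algebraic functions, and the least number of terms equals the number of joint states of its ancestors.

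## 1 Introduction

Methods for learning causal structure from event sequences usually rely on the order of events. Binning removes that order whenever a cause and its effect fall in the same bin. Qiao et al. [2023] showed that the resulting instantaneous dependence can still carry a direction. In their structural Hawkes model the counts in a bin satisfy linear Poisson equations on an acyclic graph, with no latent types. One of their proofs observes that a Poisson cause has a non-Poisson effect. They leave general intensity functions as future work.

That extension meets a basic obstacle. The bin counts of a nonlinear process generally satisfy neither the equations nor the conditional independences of its graph [Fan et al., 2024]. We therefore ask two questions.

1. Does any trace of causal direction survive binning when the mechanisms have no prescribed functional form?
2. Does it suffice to recover direct causes and the effects of interventions, under feedback and latent confounding?

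We answer both positively for generic finite-state mechanisms. Consider the graph $v_2\leftarrow v_1\to v_3$, where each type has two hidden states, and let $X_1,X_2,X_3$ be the counts in one bin. We attach an integer, the *degree*, to the law of any count. Here $X_1$ has degree 2, while $X_2$ and $X_3$ have degree 4. The sum $X_1+X_2$ also has degree 4, because adding a cause to its effect brings in no new states. The sum $X_2+X_3$ has degree 8, which shows that neither of these types causes the other. Even if $v_1$ is never recorded, the ratio $4\cdot4/8=2$ reveals a common ancestor with two states.

Section 2 reviews related work and Section 3 defines the model. Section 4 states the identifiability theorems, and Section 5 draws consequences for learning. All proofs are in the supplementary material.

## 2 Related Work

**Point processes.** Graphs for event processes are usually defined through local independence [Didelez, 2008]. Our model is a Markovian arrival process [Neuts, 1979] with the tensor structure of a stochastic automata network [Plateau, 1985]. Approximation results like Proposition 1 are due to Asmussen and Koole [1993] and Gunawardana and Meek [2016]. With exact times, Rydén [1996] characterizes equivalent hidden chains, and Nodelman et al. [2003] identify the graph of a network with observed states. The similarity argument in our proof of Theorem 4 is standard in the theory of hidden chains.

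The closest technical precursor is Bruderer et al. [2014]. For a chain with one monitored transition, they recover the characteristic polynomial of the tilted generator from long-run cumulants and bound the number of states from below. We prove that this polynomial is generically irreducible on the ancestors of any set of types in any network. This turns a bound on dimension into an exact causal criterion.

**Learning causal structure from counts.** One line of work imposes an acyclic model on the counts themselves [Park and Raskutti, 2015; Qiao et al., 2023, 2024; Gao et al., 2026; Song et al., 2026]. A second line aggregates a linear process, either autoregressive [Gong et al., 2017] or Hawkes [Achab et al., 2017; Cheysson and Lang, 2022]. Within it, Jin and Huang [2026] treat latent types as the bin width tends to zero, under conditions on latent paths. Jung and Lee [2026] obtain generic local identification for two or three types with one latent signal.

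Our results are global, hold at any fixed width, and place no condition on the graph. The idea that complexity reveals causal direction is developed by Janzing and Schölkopf [2010]. The degree gives an algebraic form of that idea.

## 3 Finite-State Event Networks

We first fix notation, then define the model and the parameters that must be excluded.

### 3.1 Multivariate Point Processes

Let $V$ be a finite set of event types. The types in $O\subseteq V$ are observed and the others are latent. Let $N_v(t)$ count the events of type $v$ in $(0,t]$. At bin width $\Delta$ the data are
$$X_{v,k}=N_v(k\Delta)-N_v((k-1)\Delta),\qquad v\in O .$$
Write $X_v=X_{v,1}$, $X_S=\sum_{v\in S}X_v$ and $N_S=\sum_{v\in S}N_v$.

Let $\mathcal G$ be a directed graph on $V$. Cycles are allowed, including those of length two. Every type may depend on its own past, so self-loops are not drawn. The ancestor set $\mathrm{An}(S)$ includes $S$, and the descendant set $\mathrm{De}(w)$ includes $w$.

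### 3.2 Design of the Networks

**Definition 1 (Event network).** Each type $v$ has a hidden state in $\{1,\dots,n_v\}$, where $n_v\ge2$ if $v$ has a parent. The states change in three ways.

- At rate $A_v(i,j)$, for $i\neq j$, the state of $v$ moves silently from $i$ to $j$.
- At rate $B_v(i,j)$, type $v$ emits an event and its state moves from $i$ to $j$. Here $j=i$ is allowed.
- When $u$ emits an event, each child $v$ independently moves from $i$ to $j$ with probability $P_{uv}(i,j)$.

The joint state at time 0 has law $\pi$, written as a row vector.

The diagonal of $A_v$ is fixed by $(A_v+B_v)\mathbf 1=0$. We put $P_{uv}=I$ when $u\to v$ is not an edge. The parameter set $\Theta$ consists of all $\theta=(A_v,B_v,P_{uv})$ in which the rates and edge probabilities listed above are positive. It is an open subset of a real affine space.

In state $i$, the intensity of $v$ is the $i$-th entry of $B_v\mathbf 1$. A parent can raise it, lower it, or alter the response to another parent. A type with one state is a Poisson process. For $\theta\in\Theta$ the joint chain is irreducible. If $\pi$ is its stationary law, all bins have the same law.

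### 3.3 Generating Functions

Put $n(W)=\prod_{w\in W}n_w$ and $\Gamma_v=\bigotimes_{w\ne v}P_{vw}$. A hat denotes extension to the joint state space by identity factors. Define
$$D_v=\hat B_v\hat\Gamma_v,\qquad D(\mathbf z)=\sum_{v\in V}\hat A_v+\sum_{v\in V}z_vD_v .$$
For $0=t_0<\dots<t_m$, the Kolmogorov equations give
$$\mathbb E\prod_{k,v}z_{k,v}^{\,N_v(t_k)-N_v(t_{k-1})}=\pi\, e^{(t_1-t_0)D(\mathbf z_1)}\cdots e^{(t_m-t_{m-1})D(\mathbf z_m)}\,\mathbf 1. \tag{1}$$

Suppose $W$ contains the parents of all its members, and $z_w=1$ for $w\notin W$. Let $D^W$ be the matrix of the subnetwork on $W$. Since $P_{uv}\mathbf 1=\mathbf 1$ and $(A_w+B_w)\mathbf 1=0$, we have $D(\mathbf z)(f\otimes\mathbf 1)=(D^W(\mathbf z)f)\otimes\mathbf 1$. So (1) can be evaluated on $W$ alone. We then write $\pi$ also for its marginal on $W$.

For nonempty $S\subseteq O$ and $\mathbf z\in\mathbb C^S$, let $M_S(\mathbf z)$ be $D^{\mathrm{An}(S)}$ with $z_w=1$ outside $S$. Put
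$$p_S(\xi,z)=\det\big(\xi I-M_S(z,\dots,z)\big).$$
This polynomial is monic in $\xi$. Its degree in $\xi$ and its total degree both equal $n(\mathrm{An}(S))$.

### 3.4 Nondegenerate Networks

Some parameters must be excluded. For instance, a type whose intensity is the same in all states ignores its parents. The following conditions play the role of faithfulness. Irreducibility of polynomials is always over $\mathbb C$, and $\pi_v$ is the marginal of $\pi$ on $v$.

**Definition 2 (Nondegeneracy).** A network with $\theta\in\Theta$ is *nondegenerate* if the following hold.

- **(N1)** The polynomial $p_S$ is irreducible for every nonempty $S\subseteq O$.
- **(N2)** For $v\in O$, the function $H_v(y)=\pi_v(I-yB_v)^{-1}\mathbf 1$ has $n_v$ distinct poles in $\mathbb C$.
- **(N3)** For $v\in O$, if $\beta\ne\beta'$ are eigenvalues of $B_v$ and $\gamma,\gamma'$ are eigenvalues of $\Gamma_v$, then $\beta\gamma\neq\beta'\gamma'$.
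- **(N4)** For each edge $u\to v$ within $O$, the form $\det(\xi I-xP_{uv}-yB_v)$ is irreducible. If $v\to u$ is also an edge, so is $\det(\xi I-xB_u\otimes P_{uv}-yP_{vu}\otimes B_v)$.

**Theorem 1.** *Fix any $V$, $O$, $\mathcal G$ and $(n_v)$. Let $\pi$ be either a fixed law or the stationary law. The degenerate parameters form a proper algebraic subset of $\Theta$. In particular, the nondegenerate parameters are open, dense and of full measure.*

The substance of the theorem is (N1), since $M_S$ is a highly structured matrix with few free entries. We build a witness one type at a time, making each new ancestor a clock much slower than the types already present. Each clock adds a connected covering to the curve $p_S=0$.

Nondegenerate networks can also approximate general intensities.

**Proposition 1.** *Consider a non-explosive point process on $[0,T]$, started from the empty history, in which the intensity of $v$ depends only on $t$ and on the past events of $v$ and its parents. Suppose that, for each sequence of past types, this intensity is bounded and continuous on $\{0<t_1<\dots<t_k<t\le T\}$. Then the law of the process is a limit in total variation of laws of nondegenerate networks with the same graph.*

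This covers non-explosive linear and nonlinear Hawkes processes with continuous kernels and links.

## 4 Identifiability

We say that a law *determines* an object if any two nondegenerate networks that share $O$ and that law also share the object. The two networks may differ in their latent types, graphs, numbers of states and initial laws.

Changing the unit of time multiplies every $A_v$ and $B_v$ by one constant and preserves nondegeneracy. We therefore set $\Delta=1$, with no restriction on how many events or causal steps fit in a bin.

**Definition 3 (Degree of a count).** The degree $\deg X$ of a count $X$ is the least $m$ such that, on some open disc,
$$\mathbb E\,z^X=\sum_{j=1}^m c_j(z)\,e^{f_j(z)}$$
with holomorphic algebraic functions $c_j$ and $f_j$.

The degree depends only on the law of $X$. A Poisson count has degree 1.

**Theorem 2 (Degree formula).** *For nonempty $S\subseteq O$, every event network satisfies $\deg X_S\le n(\mathrm{An}(S))$. Every nondegenerate network satisfies*
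$$\deg X_S=\prod_{w\in \mathrm{An}(S)}n_w .$$

The contrast between a Poisson cause and a non-Poisson effect thus has a general form: each further ancestor multiplies the degree by its number of states.

The degree does not separate direct from indirect causes. For that we use the rational function
$$H_{uv}(x,y)=\pi\,(I-xD_u-yD_v)^{-1}\mathbf 1 .$$
Its Taylor coefficients describe runs of $u$- and $v$-events so rapid that no other transition intervenes. A mediator or confounder has no time to act during such a run.

**Theorem 3 (One bin).** *Let the network be nondegenerate and let $u\ne v$ be observed.*

*(a) Direct causes. The law of $(X_u,X_v)$ determines $H_{uv}$. Let $Y$ be the set of poles of $H_{uv}(0,\cdot)$. Then $|Y|=n_v$. The edge $u\to v$ is present if and only if $|Y|\ge2$ and some irreducible factor of the reduced denominator of $H_{uv}$ vanishes on all of $\{0\}\times Y$.*

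*(b) Ancestors. If $\deg X_u>1$, then*
$$u\in\mathrm{An}(v)\iff\deg(X_u+X_v)=\deg X_v .$$
*If $\deg X_u=1$, then $u\in \mathrm{An}(v)$ if and only if $X_u$ and $X_v$ are dependent.*

*(c) Latent types. For each nonempty $U\subseteq O$, the law of $(X_w)_{w\in O}$ determines the product of $n_w$ over the latent $w$ with $\mathrm{De}(w)\cap O=U$.*

When all types are observed, part (a) gives the entire graph, cycles included, from bivariate laws that contain no temporal order. With latent types it gives the induced graph on $O$, and part (b) also accounts for paths through latent types. Part (c) detects every latent ancestor with at least two states.

We next turn to causal effects. An *intervention* on $S\subseteq O$ makes the types in $S$ emit events exactly at prescribed, distinct times, finitely many in each bounded interval. The other mechanisms and the initial law are unchanged. The case $S=\emptyset$ is passive observation.

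**Theorem 4 (Two bins).** *For nondegenerate networks, the law of $(X_{v,1},X_{v,2})_{v\in O}$ determines the continuous-time law of $(N_v)_{v\in O}$ under every intervention.*

No instrument or adjustment set is required. The theorem applies, for example, when $u\to v$ and a latent type drives both. The reason is that $D_u$ is the product of an emission factor $\hat B_u$ and an impact factor $\hat\Gamma_u$, and their spectra separate them.

**Proposition 2.** *Two bins are necessary in Theorem 4. There are two stationary nondegenerate networks with the same one-bin law and different continuous-time laws.*

## 5 Consequences for Learning

### 5.1 Finitely Many Cumulants and Inaccurate Clocks

The degree can also be read from long-run statistics, which are insensitive to timestamp errors. For $z>0$ put
$$\Lambda_S(z)=\lim_{t\to\infty}t^{-1}\log\mathbb E\,z^{N_S(t)} .$$
Its derivatives at $z=1$ are the long-run factorial cumulants.

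**Proposition 3.** *Let the network be nondegenerate, with $n(\mathrm{An}(S))\le\bar n$. Then $\deg X_S\le m$ if and only if some nonzero polynomial $q$ of total degree at most $m$ satisfies*
$$q(\Lambda_S(z),z)=O\big((z-1)^{m\bar n+1}\big).$$
*Moreover, $\Lambda_S$ is unchanged if the timestamps are displaced in any way by at most a fixed constant.*

The condition is linear in the coefficients of $q$. The degree criterion for ancestry is therefore a comparison of rank conditions on finitely many cumulants.

### 5.2 A Consistent Estimator

Consistency needs no bound on the number of states or latent types. There are countably many triples $(V,\mathcal G,(n_v))$ extending $O$. By Theorem 1, the stationary nondegenerate parameters of each triple form a countable union of compact sets. List all these sets as $\mathcal C_1,\mathcal C_2,\dots$

Let $\mu_\theta$ be the probability mass function of $(X_v)_{v\in O}$, and let $\hat\mu_K$ be the histogram of $K$ consecutive bins. Select the first $\mathcal C_i$ that contains some $\theta$ with $\|\mu_\theta-\hat\mu_K\|_2\le K^{-1/4}$.

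**Proposition 4.** *For every stationary nondegenerate network, with probability $1-O(K^{-1/2})$ the selected set has the correct induced graph and ancestor relation on $O$.*

The constant depends on the network, and we make no claim of computational efficiency.

## 6 Conclusion

For generic finite-state mechanisms, causal direction survives binning at every width. One bin identifies direct and indirect causes among the observed types under arbitrary feedback and latent structure. Two bins identify the effects of interventions in continuous time.

The results have three limits. They compare nondegenerate networks with each other, as results under faithfulness compare faithful models. They do not pass to the limits in Proposition 1, so they complement the theorems for exact Hawkes models and do not contain them. They also locate latent types without recovering the edges among them. Recovering those edges and finding the sample complexity are left open.

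# Supplementary Material

Sections A to D prove Theorems 1 to 4, and Section E proves the propositions. Throughout, $J$ denotes a square matrix of ones.

## A Proof of Theorem 1

Let $\Theta_{\mathbb C}$ be the complex affine space defined by $(A_v+B_v)\mathbf 1=0$ and $P_{uv}\mathbf 1=\mathbf 1$. A polynomial that vanishes on $\Theta$ vanishes on $\Theta_{\mathbb C}$. It therefore suffices to show that each condition fails on an algebraic set, and to find a point of $\Theta_{\mathbb C}$ outside that set. At such a point an edge may have $P_{uv}=I$.

The reducible forms of a given degree make up an algebraic set, because they are a finite union of images of products of projective spaces. So (N4) and, after homogenizing, (N1) fail on algebraic sets.

### A.1 Condition (N1)

Order $\mathrm{An}(S)$ by increasing directed distance to $S$. Then $S$ comes first, and every later type has an earlier child. For an initial segment $W$, consider the network on the induced graph. Let $M(z)$ be its matrix $D$, with $z_w=z$ on $S\cap W$ and $z_w=1$ elsewhere.

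We prove by induction that $p(\xi,z)=\det(\xi I-M(z))$ is irreducible for some parameters. For $W=\emptyset$, take the $1\times1$ matrix $M=0$, so that $p=\xi$.

Assume the claim for $W$. By the opening remarks we may take the parameters positive. Then $M(1)$ is the generator of an irreducible chain, and $0$ is a simple eigenvalue. Let $u$ be the next type and put $n=n_u$.

**Step 1: a slow clock.** If $u\in S$, put $L=zI$. Otherwise choose a child $w\in W$, put $P_{uw}=J/n_w$, and let $L=\hat P_{uw}$ act on the states of $W$. Set all other matrices $P$ between $u$ and $W$ equal to $I$.

Let $C$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. Let $E$ have a single nonzero entry, a one in position $(n,1)$. For $\varepsilon>0$ and $\sigma\in(0,1)$ put
$$A_u=\varepsilon\big(C-I+(1-\sigma)E\big),\qquad B_u=\varepsilon\sigma E .$$
The enlarged network has the matrix
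$$M_\varepsilon(z)=M(z)\otimes I+\varepsilon\Big[I\otimes(C-I)+\big((1-\sigma)I+\sigma L\big)\otimes E\Big].$$
Let $p_\varepsilon$ be its characteristic polynomial.

**Step 2: a connected covering.** Let $Z$ be the compact Riemann surface of the curve $p=0$. It is connected because $p$ is irreducible. The eigenprojector $\Pi=\operatorname{adj}(\xi I-M(z))/\partial_\xi p$ is meromorphic on $Z$, and so is $g=\operatorname{tr}(\Pi L)$.

We claim that $g$ is not constant. If $u\in S$, then $g=z$. Otherwise, at $(\xi,z)=(0,1)$ we have $\Pi=\mathbf 1\rho$ with $\rho$ stationary, so $g=\rho L\mathbf 1=1$. But for general $z$, the sum of $g$ over the $n(W)$ eigenvalues is $\operatorname{tr}L=n(W)/n_w<n(W)$. This proves the claim.

Choose $\sigma$ so that $1-1/\sigma$ is not a critical value of $g$. Then $f=1-\sigma+\sigma g$ has a simple zero on $Z$. Remove finitely many points from $\mathbb C$ to obtain a set $\Omega$ over which the eigenvalues are simple and $f$ is finite and nonzero. Then
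$$\mathcal Y=\{(z,\xi,\eta):z\in\Omega,\ p(\xi,z)=0,\ \eta^n=f(\xi,z)\}$$
is a covering of $\Omega$ with $n(W)n$ sheets. It is connected, because $Z$ minus finitely many points is connected and a small loop around the simple zero of $f$ permutes the values of $\eta$ cyclically.

Choose finitely many loops in $\Omega$, with a common base point, whose monodromy is transitive on the fibre. Let $\mathcal K$ be their union. It is compact, and the part of $\mathcal Y$ over $\mathcal K$ is connected.

**Step 3: perturbation.** For $z\in\mathcal K$, diagonalize $M(z)$, with eigenvalues $\xi_j$, and put $f_j=f(\xi_j,z)$. Consider the matrix $(\xi_j+\varepsilon(\eta-1))I-M_\varepsilon(z)$ in blocks of size $n$.

Its $j$-th block row is divisible by $\varepsilon$. After dividing that row by $\varepsilon$ and letting $\varepsilon\to0$, the matrix becomes block triangular. Its diagonal blocks are $\eta I-C-f_jE$ and $(\xi_j-\xi_k)I$ for $k\neq j$. Hence
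$$\varepsilon^{-n}p_\varepsilon\big(\xi_j+\varepsilon(\eta-1),z\big)\longrightarrow(\eta^n-f_j)\prod_{k\ne j}(\xi_j-\xi_k)^n,$$
uniformly for $z\in\mathcal K$ and bounded $\eta$.

Choose $r>0$ so that, for each $j$ and each $z\in\mathcal K$, the closed discs of radius $r$ about the $n$-th roots of $f_j$ are disjoint. Take $\varepsilon$ small. By Rouché's theorem, for each $(z,\xi,\eta)\in\mathcal Y$ over $\mathcal K$ there is exactly one root of $p_\varepsilon(\cdot,z)$ within $r\varepsilon$ of $\xi+\varepsilon(\eta-1)$. These $n(W)n$ roots are distinct and vary continuously.

So over $\mathcal K$ all roots of $p_\varepsilon$ are simple, and they form a connected covering. Since $p_\varepsilon$ is monic in $\xi$, a nontrivial factorization would split that covering into two disjoint nonempty closed parts. Thus $p_\varepsilon$ is irreducible, which completes the induction.

### A.2 Conditions (N2), (N3) and (N4)

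**(N2).** The condition says that $B_v$ has distinct nonzero eigenvalues, each with a nonzero coefficient in the partial fraction expansion of $H_v$. Equivalently, the determinant of $B_v$, its discriminant, and $\det(\pi_vB_v^{i+j}\mathbf 1)_{0\le i,j<n_v}$ are all nonzero.

For fixed $\pi$ these are polynomials in $\theta$. Choose vectors $s_1,\dots,s_{n_v}$ that span $\ker\pi_v$ and sum to zero. The vectors $r_i=\mathbf 1/n_v+s_i$ form a basis. Defining $B_vr_i=i\,r_i$ gives $H_v(y)=n_v^{-1}\sum_i(1-iy)^{-1}$, which is a witness.

Now let $\pi$ be stationary. Whenever $0$ is a simple eigenvalue of $D(\mathbf 1)$, the rows of its adjugate are nonzero multiples of $\pi$. So the condition is again polynomial. Set all $P=I$ and fix irreducible generators $A_w+B_w$. This fixes $\pi$ and leaves $B_v$ free in $\Theta_{\mathbb C}$, so the same witness applies.

**(N3).** Given (N2), the condition is $\prod_{i\ne j}\prod_{k,l}(\beta_i\gamma_k-\beta_j\gamma_l)\neq0$. This product is symmetric in the eigenvalues $\beta_i$ of $B_v$ and in the eigenvalues $\gamma_k$ of $\Gamma_v$, so it is a polynomial in $\theta$. It is nonzero when $\Gamma_v=I$ and the $\beta_i$ are distinct.

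**(N4).** Choose $P_{uv}$ with distinct nonzero eigenvalues, and let $B_v$ equal $J$ in an eigenbasis of $P_{uv}$. For the second form, also take $P_{vu}=J/n_u$ and a diagonal $B_u$ for which $B_u\otimes P_{uv}$ has distinct eigenvalues. Each form then becomes
$$\det\big(\xi I-x\operatorname{diag}(d_i)-cyJ\big)=\prod_i(\xi-xd_i)-cy\sum_i\prod_{j\ne i}(\xi-xd_j),$$
with distinct $d_i$ and $c\neq0$. This has degree one in $y$ and its two coefficients are coprime, so it is irreducible. ∎

## B Proof of Theorem 2

The first lemma is the classical functional analogue of the Lindemann–Weierstrass theorem; compare Ax [1971]. We include its short proof.

**Lemma 1.** *Let $f_1,\dots,f_m$ be holomorphic algebraic functions on a ball in $\mathbb C^d$, no two of which differ by a constant. Then $e^{f_1},\dots,e^{f_m}$ are linearly independent over the algebraic meromorphic functions on the ball.*

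*Proof.* Take a shortest nontrivial relation and divide it by its first term. After renaming, it reads $1+\sum_{j\ge2}c_je^{f_j}=0$, with $c_j\ne0$ and $f_j$ nonconstant. Each partial derivative gives a shorter relation, which must be trivial. Hence $df_2=-dc_2/c_2$.

Restrict to a general complex line, and pass to a compact Riemann surface on which both functions are meromorphic. There $f_2$ has a pole, so $df_2$ has a pole of order at least two. But $dc_2/c_2$ has only simple poles. ∎

Call $M(\mathbf z)=M_0+\sum_iz_iM_i$ an *irreducible pencil* if $M(\mathbf 1)$ is a Markov generator and $p=\det(\xi I-M(\mathbf z))$ is irreducible. Under (N1) every $M_S$ is an irreducible pencil, since a factorization into factors monic in $\xi$ would restrict to one of $p_S$.

On a ball avoiding the zeros of the discriminant, the eigenvalues $\xi_j(\mathbf z)$ are simple, holomorphic and algebraic. For a constant row vector $a$ and column vector $b$,
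$$aM^kb=\sum_jc_j\xi_j^k,\qquad ae^{M}b=\sum_jc_je^{\xi_j},\qquad c_j=\frac{a\operatorname{adj}(\xi_jI-M)\,b}{\partial_\xi p(\xi_j,\mathbf z)} . \tag{2}$$

**Lemma 2.** *Let $M$ and $M'$ be irreducible pencils with characteristic polynomials $p$ and $p'$.*

*(i) No two $\xi_j$ differ by a constant. If one $c_j$ vanishes identically, all do.*

*(ii) If $\pi e^{M}\mathbf 1\equiv\pi'e^{M'}\mathbf 1$ for probability vectors $\pi$ and $\pi'$, then $p=p'$.*

*(iii) If $p=p'$ and $ae^Mb\equiv a'e^{M'}b'$, then $aM^kb\equiv a'M'^kb'$ for all $k\ge0$.*

*Proof.* (i) The minimal polynomial of each $\xi_j$ over $\mathbb C(\mathbf z)$ is $p$. If $\xi_i=\xi_j+\kappa$ for a constant $\kappa$, then $p(\xi+\kappa,\mathbf z)=p(\xi,\mathbf z)$. Comparing the second-highest coefficients gives $\kappa=0$, so $i=j$.

The polynomial $a\operatorname{adj}(\xi I-M)b$ has lower degree in $\xi$ than $p$. If it vanishes at one $\xi_j$, it is therefore zero.

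(ii) Expand both sides by (2) on a common ball. They are not identically zero, so (i) and Lemma 1 give $\xi'_k=\xi_j+\kappa$ for some $j$, $k$ and some constant $\kappa$. Hence $p'(\xi+\kappa,\mathbf z)=p(\xi,\mathbf z)$.

Both $M(\mathbf 1)$ and $M'(\mathbf 1)$ have the eigenvalue $0$. So $\kappa$ is an eigenvalue of $M'(\mathbf 1)$ and $-\kappa$ is an eigenvalue of $M(\mathbf 1)$. By Gershgorin's theorem, the nonzero eigenvalues of a generator have negative real part. Thus $\kappa=0$.

(iii) Lemma 1 gives $c_j=c'_j$ for all $j$. The first identity in (2) gives the claim on a ball, and hence everywhere. ∎

*Proof of Theorem 2.* Put $M(z)=M_S(z,\dots,z)$, so that $\mathbb E z^{X_S}=\pi e^{M(z)}\mathbf 1$. On a suitable disc, the distinct eigenvalues $\xi_j$ and their spectral projectors $\Pi_j$ are holomorphic and algebraic. We have
$$e^{M}=\sum_je^{\xi_j}\,e^{(M-\xi_jI)\Pi_j}\,\Pi_j .$$
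Each $(M-\xi_jI)\Pi_j$ is nilpotent, so the coefficient of $e^{\xi_j}$ is algebraic. This gives the upper bound.

Under (N1), Lemma 2(i) shows that (2) has $n(\mathrm{An}(S))$ nonzero terms whose exponents are distinct modulo constants. Compare it with any other representation on a common small disc. By Lemma 1, each $\xi_j$ must occur there up to a constant. So no representation is shorter. ∎

## C Proof of Theorem 3

### C.1 Direct causes

Put $M=M_{\{u,v\}}$. By Lemma 2(ii) and (iii), the law of $(X_u,X_v)$ determines every polynomial $\pi M(x,y)^k\mathbf 1$. Its homogeneous part of degree $k$ is $\pi(xD_u+yD_v)^k\mathbf 1$. These parts form the Taylor series of $H_{uv}$, so $H_{uv}$ is determined.

Every $P$ fixes $\mathbf 1$, so all tensor factors other than $u$ and $v$ drop out:
$$H_{uv}(x,y)=\pi_{uv}\,\big(I-xB_u\otimes P_{uv}-yP_{vu}\otimes B_v\big)^{-1}\mathbf 1,$$
where $\pi_{uv}$ is the marginal on $\{u,v\}$. In particular $H_{uv}(0,y)=H_v(y)$. By (N2), $Y=\{1/\beta:\beta\in\operatorname{spec}B_v\}$ and $|Y|=n_v$.

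Let $d(x,y)$ be the determinant of the matrix being inverted, and let $q$ be the reduced denominator of $H_{uv}$. Then $q$ divides $d$. Also $q$ is not constant, because $H_v$ has poles.

*Suppose $u\to v$.* Then $n_v\ge2$. The forms in (N4) have degree at least two, so they remain irreducible on setting $\xi=1$.

If also $v\to u$, then $d$ is irreducible and $q$ is a constant multiple of $d$. It vanishes on $\{0\}\times Y$ because $1\in\operatorname{spec}P_{vu}$. If instead $P_{vu}=I$, then
$$d=\prod_{\alpha\in\operatorname{spec}B_u}\det(I-\alpha xP_{uv}-yB_v).$$
Each $\alpha$ is nonzero by (N2), so each factor is irreducible by (N4). Each factor vanishes on $\{0\}\times Y$, and at least one divides $q$.

*Suppose $u\not\to v$ and $n_v\ge2$.* Then $P_{uv}=I$ and
$$d=\prod_{\beta\in\operatorname{spec}B_v}\det(I-xB_u-\beta yP_{vu}).$$
An irreducible factor of $q$ divides the factor belonging to some $\beta$. Take an eigenvalue $\beta'\ne\beta$ of $B_v$. Vanishing at $(0,1/\beta')$ would give $\beta\gamma=\beta'$ for some $\gamma\in\operatorname{spec}P_{vu}$. Both $\gamma$ and $1$ are eigenvalues of $\Gamma_v$, so this contradicts (N3).

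### C.2 Ancestors

A type with one state has no parents. By Theorem 2, $\deg X_u>1$ is therefore equivalent to $n_u\ge2$.

Suppose $n_u\geq 2$. If $u\in\mathrm{An}(v)$, then $\mathrm{An}(\{u,v\})=\mathrm{An}(v)$ and the two degrees agree. Otherwise $\deg(X_u+X_v)\ge n_u\deg X_v>\deg X_v$.

Suppose $n_u=1$, and let $b$ be the rate of $u$. The irreducible pencil
$$M'(z_u,z_v)=M_{\{v\}}(z_v)+b(z_u-1)I$$
generates the product of the two marginal laws. If $u\notin\mathrm{An}(v)$, then $M_{\{u,v\}}=M'$, so the counts are independent.

If $u\in\mathrm{An}(v)$, then $u$ has a child in $\mathrm{An}(v)$. The coefficient of $z_u$ in $M_{\{u,v\}}$ is then $b$ times a stochastic matrix other than $I$. The two pencils have the same size and different traces. By Lemma 2(ii) they generate different laws, so the counts are dependent.

### C.3 Latent types

For nonempty $U\subseteq O$, let $m(U)$ be the product of $n_w$ over all $w\in V$ with $\mathrm{De}(w)\cap O=U$. With $\deg X_\emptyset=1$, Theorem 2 gives
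$$\frac{\deg X_O}{\deg X_{O\setminus U}}=\prod_{\emptyset\ne U'\subseteq U}m(U').$$
This determines $m(U)$ by induction on $|U|$. For each observed $w$, parts (a) and (b) give $n_w$ and $\mathrm{De}(w)\cap O$. (If $|O|=1$, Lemma 2 applied to $M_O$ gives $H_w$, and hence $n_w$.) Dividing out the observed types leaves the latent product. ∎

## D Proof of Theorem 4

Take two nondegenerate networks with the same two-bin law, and mark the second by primes. Interventions create no edges, so we may restrict each network to $\mathrm{An}(O)$. Condition (N3) persists, since restriction can only shrink $\operatorname{spec}\Gamma_v$. Put $M=M_O$ and $n=n(\mathrm{An}(O))$. By (1),
$$\pi e^{M(\mathbf z)}e^{M(\mathbf y)}\mathbf 1=\pi'e^{M'(\mathbf z)}e^{M'(\mathbf y)}\mathbf 1\qquad\text{for all }\mathbf z,\mathbf y\in\mathbb C^O.$$

**Step 1: removing the bins.** Setting $\mathbf y=\mathbf 1$ and applying Lemma 2(ii) shows that the characteristic polynomials agree. In particular $n=n'$. Apply Lemma 2(iii) in $\mathbf z$ for each fixed $\mathbf y$, and then in $\mathbf y$ for each fixed $\mathbf z$. This gives
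$$\pi M(\mathbf z)^kM(\mathbf y)^l\mathbf 1=\pi'M'(\mathbf z)^kM'(\mathbf y)^l\mathbf 1\qquad(k,l\ge0). \tag{3}$$

**Step 2: similarity.** By Lemma 2(i), for general $\mathbf z$ the eigenvalues of $M(\mathbf z)$ are simple and all coefficients $\pi\Pi_j\mathbf 1$ are nonzero. By the Vandermonde determinant, the rows $\pi M(\mathbf z)^k$, $0\le k<n$, then form a basis. So do the columns $M(\mathbf z)^k\mathbf 1$. The same holds for the second network.

Fix such a point $\mathbf z_0$. Let $R$ and $R'$ be the two matrices of rows, and put $\Phi=R'^{-1}R$. Comparing first rows gives $\pi'\Phi=\pi$. By (3),
$$\Phi M(\mathbf y)^l\mathbf 1=M'(\mathbf y)^l\mathbf 1\qquad\text{for all }l\text{ and }\mathbf y .$$
Hence $\Phi\mathbf 1=\mathbf 1$. Moreover, $\Phi M(\mathbf y)$ and $M'(\mathbf y)\Phi$ agree on the vectors $M(\mathbf y)^l\mathbf 1$, which span the space for general $\mathbf y$. Therefore $M'(\mathbf y)=\Phi M(\mathbf y)\Phi^{-1}$ for all $\mathbf y$. In particular $D'_u=\Phi D_u\Phi^{-1}$ for $u\in O$.

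**Step 3: separating emission from impact.** Since $H_u(y)=\pi(I-yD_u)^{-1}\mathbf 1$, we have $H_u=H'_u$. By (N2), $B_u$ and $B'_u$ have the same size and the same simple nonzero eigenvalues.

Next, $\operatorname{tr}D_u^k=\operatorname{tr}B_u^k\cdot\operatorname{tr}\Gamma_u^k$, and $\operatorname{tr}B_u^k>0$ because $B_u$ has positive entries. So $\Gamma_u$ and $\Gamma'_u$ have the same power traces, and hence the same spectrum.

By (N3), the sets $\beta\operatorname{spec}\Gamma_u$, for $\beta\in\operatorname{spec}B_u$, are disjoint. Let $h$ be the locally constant function equal to $\beta$ near $\beta\operatorname{spec}\Gamma_u$. It is the same function for both networks. On the $\beta$-eigenspace of $\hat B_u$, the matrix $D_u$ acts as $\beta\Gamma_u$. The holomorphic functional calculus therefore gives
$$\hat B_u=h(D_u),\qquad \hat\Gamma_u=h(D_u)^{-1}D_u .$$
Thus $\Phi$ also conjugates $\hat B_u$ to $\hat B'_u$, and $\hat\Gamma_u$ to $\hat\Gamma'_u$.

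**Step 4: interventions.** Under an intervention on $S$, we may let the state of each $u\in S$ keep evolving, provided its own emissions reach no other type. In (1) this replaces $z_uD_u$ by $\hat B_u$. Each prescribed event of $u$ inserts a factor $\hat\Gamma_u$ at its time.

Every joint generating function of the increments of $(N_v)_{v\in O\setminus S}$ is therefore of the form $\pi F\mathbf 1$, where $F$ is a product of matrices that $\Phi$ conjugates to their primed versions. Since $\pi'\Phi=\pi$ and $\Phi\mathbf 1=\mathbf 1$, these generating functions agree for the two networks. They determine the law of the point process. ∎

## E Proofs of the Propositions

**Proposition 1.** For a large integer $m$, give each type $v$ a silent Poisson clock of rate $m$ that stops after $\lfloor mT\rfloor$ ticks. Let $\tau_v(t)$ be the number of ticks divided by $m$. The state of $v$ stores $\tau_v$, together with the type and clock reading of each of the first $m$ events of $v$ and its parents.

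Let $v$ emit at the target intensity, evaluated at $\tau_v(t)$ and the stored history. Use rate zero if the stored readings followed by $\tau_v(t)$ are not positive and strictly increasing. Start every type with no ticks and an empty record. This is a network with graph $\mathcal G$, a fixed initial law, and parameters in the closure of $\Theta$.

Given the clocks, the density of an event configuration is the product of the rates at its events, times the exponential of minus the integrated total rate. Fix a configuration with distinct times. This conditional density is bounded uniformly in large $m$. It converges in probability to the target density, because $\tau_v(t)\to t$ uniformly in probability. Hence the unconditional densities converge pointwise. The target density integrates to one by non-explosion, so Scheffé's lemma gives convergence in total variation.

For fixed $m$, the density of a configuration is a product of matrices $D_v$ and matrix exponentials, applied to $\pi$ and $\mathbf 1$. It is thus continuous in $\theta$. Scheffé's lemma and Theorem 1 now allow an arbitrarily small change to nondegenerate parameters. ∎

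**Proposition 2.** Take a stationary nondegenerate network with one type and three states, with matrices $A$ and $B$. We may assume that $Q=A+B$ has distinct eigenvalues $0,\kappa_1,\kappa_2$.

Put $R=\operatorname{diag}(\pi)$. The time reversal has matrices $R^{-1}A^\top R$ and $R^{-1}B^\top R$, and the same stationary law. It has the same polynomial $p_O$, the same function $H_v$, and the same one-bin law. Conditions (N3) and (N4) are automatic for one type, so the reversal is nondegenerate.

The product density of three events with gaps $s$ and $t$ is $\pi Be^{sQ}Be^{tQ}B\mathbf 1$. Reversal exchanges $s$ and $t$. Write $B=(b_{ij})$ in an eigenbasis of $Q$, indexed by $0,1,2$. The coefficients of $e^{\kappa_1s+\kappa_2t}$ and $e^{\kappa_2s+\kappa_1t}$ are $b_{01}b_{12}b_{20}$ and $b_{02}b_{21}b_{10}$.

Their difference is a nonzero polynomial in $B$. A small change of $B$ with $Q$ fixed makes it nonzero and preserves nondegeneracy. The two continuous-time laws then differ. ∎

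**Proposition 3.** For $z>0$, the matrix $M_S(z,\dots,z)$ has nonnegative off-diagonal entries and a strongly connected transition graph. By the Perron–Frobenius theorem, $\Lambda_S(z)$ is its simple leading eigenvalue. So $\Lambda_S$ is analytic near $1$ and parametrizes the curve $p_S=0$ near its smooth point $(0,1)$.

If $\deg X_S\le m$, take $q=p_S$. Otherwise the irreducible polynomial $p_S$ divides no nonzero $q$ of degree at most $m$. The order of $q(\Lambda_S(z),z)$ at $z=1$ is then an intersection multiplicity. By Bézout's theorem it is at most $m\bar n$.

If timestamps move by at most $\delta$, the number of events of $S$ stamped at or before $t$ lies between $N_S(t-\delta)$ and $N_S(t+\delta)$. Since $z^k$ is monotone in $k$, the limit defining $\Lambda_S$ is unchanged. ∎

**Proposition 4.** Let $\mu$ be the true one-bin law. The joint chain is finite and irreducible, so it mixes geometrically. Hence, for some $c$ and $\rho\in(0,1)$, the indicators that bins $k<l$ take the value $x$ have covariance at most $c\,\mu(x)\rho^{\,l-k-1}$ in absolute value. Summing over $k$, $l$ and $x$ gives $\mathbb E\|\hat\mu_K-\mu\|_2^2=O(1/K)$. By Markov's inequality, $\|\hat\mu_K-\mu\|_2\le K^{-1/4}$ with probability $1-O(K^{-1/2})$.

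Let $i_0$ be the first index for which $\mathcal C_{i_0}$ contains a parameter with law $\mu$. The map $\theta\mapsto\mu_\theta$ is continuous into $\ell^1$ by Scheffé's lemma, and hence into $\ell^2$. The images of the finitely many earlier sets are therefore compact and at positive distance from $\mu$.

For large $K$, on the event above, the estimator selects $\mathcal C_{i_0}$. By Theorem 3, its induced graph and ancestor relation on $O$ are the true ones. ∎
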